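# An asymptotically optimal growth factor below Strassen's exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a non-commutative bilinear algorithm that multiplies real $n\times n$ matrices in $O(n^{2.724})$ operations and has growth factor $\gamma_{2,1}=(1+o(1))n^3$. The conventional algorithm has growth factor $n^3$, and no bilinear algorithm has less. In floating-point arithmetic, each entry of $AB$ is obtained with error $O(\log n)\|A\|_F\|B\|_F\,\varepsilon$. For the accurate variant of Strassen's algorithm due to Dumas, Pernet and Sedoglavic, the cost, growth factor and error constant are about $n^{2.81}$, $n^{3.59}$ and $n^{2.58}$. First, we index matrix entries by vectors over $\mathbb F_4$ and express the product through signed convolutions on affine subspaces. Second, we use a quadratic permutation of three bits to partition $\mathbb F_4^3\setminus\mathbb F_2^3$ into fourteen lines. Third, we use a linear code to discard most of the convolutions, and the lines to correct the result. A variant keeps the logarithmic error bound with $O(n^{2.699})$ operations.

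## 1 Introduction

Strassen's algorithm [20] saves operations by forming large intermediate quantities that later cancel. Its rounding errors, and those of related algorithms, were analyzed in [5, 2, 9, 1, 8]. We consider bounds of the form
$$
\|\widehat C-AB\|_\infty\le \kappa\,\|A\|_F\|B\|_F\,\varepsilon+O(\varepsilon^2), \tag{1}
$$
where $\widehat C$ is the computed product, $\|\cdot\|_\infty$ is the largest absolute value of an entry, and $\varepsilon$ is the unit roundoff.

The closest earlier work is that of Dumas, Pernet and Sedoglavic [11]. For a $k\times k$ formula applied recursively, their main theorem gives $\kappa=O(n^{\log_k\gamma_{2,1,\infty}})$, where $\gamma_{2,1,\infty}$ is a growth factor of the formula. By optimizing the related factor $\gamma_{2,1}$ of Dai and Lim [8], they find a $2\times2$ formula with seven products, $\gamma_{2,1}=16/\sqrt3+2\sqrt2\approx12.066$ and $\gamma_{2,1,\infty}\approx5.97$. Xie et al. [21] have since proved that this value of $\gamma_{2,1}$ is the minimum for seven products. Larger base formulas are treated in [12, 13], where $\kappa$ is again bounded by a positive power of $n$. Much smaller cost exponents are known [16], and they can be approached with polynomially bounded $\kappa$ [9].

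We show that an algorithm faster than Strassen's need not lose any power of $n$, either in $\gamma_{2,1}$ or in $\kappa$. Let
$$
\tau=\log_8 288<2.7234 .
$$
For every $\eta\in(0,1]$, Theorem 9 gives a formula with $O(n^\tau/\eta)$ products, with $\gamma_{2,1}\le(1+\eta)n^3$ and with $\kappa=O(\log(n/\eta))$. It improves all the asymptotic bounds of [11] listed in Table 1 at once. The algorithm works in the standard floating-point model and uses no error-free splitting of the operands such as that of [17].

| Algorithm | Operations | $\gamma_{2,1}$ | $\gamma_{2,1,\infty}$ | $\kappa$ | $\kappa$, inputs in max-norm |
|---|---|---|---|---|---|
| Conventional, pairwise sums | $n^3$ | $n^3$ | $n$ | $\log n$ | $n\log n$ |
| Strassen, bounds from [11] | $n^{2.81}$ | $n^{3.89}$ | $n^{2.77}$ | $n^{2.77}$ | $n^{3.58}$ |
| Dumas, Pernet, Sedoglavic [11] | $n^{2.81}$ | $n^{3.59}$ | $n^{2.58}$ | $n^{2.58}$ | $n^{4.13}$ |
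| Theorem 9 | $n^{2.724}$ | $(1+o(1))n^3$ | $(1+o(1))n^2$ | $\log n$ | $n^2\log n$ |
| Theorem 10 | $n^{2.699}$ | $n^{3.032}$ | $n^2$ | $\log n$ | $n^2\log n$ |

*Table 1. Upper bounds for a complete $n\times n$ product. Constant factors are omitted unless shown.*

Several ingredients are borrowed. Embedding matrix products into convolutions is the approach of Cohn and Umans [6]. Computing too many terms and then cancelling the unwanted ones is Pan's method [18]; see [19] for recent developments. Our building blocks are special real stabilizer states, and we measure decompositions by analogues of stabilizer rank and extent [3]. In that setting, Bravyi and Gosset [4] already shorten decompositions with a random linear code.

Section 2 rewrites the matrix product over $\mathbb F_4$. Section 3 bounds the cost, growth factors and rounding error of the resulting algorithms. Section 4 contains the construction, and Section 5 proves the main theorems and compares them with lower bounds. Section 6 lists explicit formulas of moderate size.

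## 2 Matrix product seen as a sum of convolutions

A *formula* for the $n\times n$ product, or Hopcroft–Musinski representation [15], is an identity
$$
AB=\sum_i\langle L_i,A\rangle\langle R_i,B\rangle P_i ,
$$
where $L_i,R_i,P_i$ are real $n\times n$ matrices and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Each summand counts as one *product*. The growth factors of [8, 11] are
$$
\gamma_{2,1}=\sum_i\|L_i\|_F\|R_i\|_F\|P_i\|_F,\qquad
\gamma_{2,1,\infty}=\max_c\sum_i\|L_i\|_F\|R_i\|_F\,|P_i(c)|,
$$
where $c$ runs over the output positions. Both are multiplicative under recursion.

Write $\mathbb F_4=\{0,1,\alpha,\alpha^2\}$, with $\alpha+\alpha^2=1$ and $\alpha^3=1$. The trace $\operatorname{Tr}x=x+x^2$ is $0$ on $\{0,1\}$ and $1$ on $\{\alpha,\alpha^2\}$. For $n=2^d$, put
$$
X=\mathbb F_2^d\subset V=\mathbb F_4^d .
$$
Every element of $V$ is uniquely of the form $[i,j]=\alpha i+\alpha^2j$ with $i,j\in X$, and it lies in $X$ exactly when $i=j$. We index rows and columns by $X$ and regard a matrix $A$ as the real function $A([i,j])=a_{ij}$ on $V$. Finite fields are used only for indices.

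For $f:V\to\mathbb R$, define a bilinear map by
$$
\beta_f(A,B)(c)=\sum_{m\in V}f(m)\,A(\alpha c+\alpha^2m)\,B(\alpha^2c+\alpha m),\qquad c\in V. \tag{2}
$$
It depends linearly on $f$.

**Lemma 1.** For $i,k\in X$, we have $\beta_{\mathbf 1_X}(A,B)([k,i])=(AB)_{ik}$.

*Proof.* Let $c=[k,i]$, $m\in X$ and $j=i+k+m$. Then
$$
\alpha c+\alpha^2m=i+\alpha^2(k+m)=[i,j],\qquad
\alpha^2c+\alpha m=k+\alpha(i+m)=[j,k].
$$
As $m$ runs over $X$, so does $j$. ∎

We will decompose $\mathbf 1_X$ into functions for which (2) needs only $n^2$ products.

**Definition 2.** An *atom* is a function $h=\mathbf 1_\Phi\cdot(-1)^{\operatorname{Tr}q}$ on $V$, where $\Phi$ is a nonempty affine $\mathbb F_4$-subspace and $q$ is a polynomial of degree at most $2$ over $\mathbb F_4$.

**Lemma 3.** Let $h$ be an atom with $\Phi=m_0+U$, where $U$ is a linear subspace, and put $\sigma=(-1)^{\operatorname{Tr}q}$ on all of $V$. For a coset $c_0+U$, define functions on $U$ by
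$$
u(t)=(\sigma A)(\alpha c_0+\alpha^2m_0+\alpha^2t),\qquad
v(t)=(\sigma B)(\alpha^2c_0+\alpha m_0+\alpha t).
$$
Then, for every $t\in U$,
$$
\beta_h(A,B)(c_0+t)=\sigma(c_0+t)\sum_{t_1+t_2=t}u(t_1)v(t_2). \tag{3}
$$

*Proof.* Put $a=\alpha c+\alpha^2m$ and $b=\alpha^2c+\alpha m$. The points $c,m,b,a$ are the values of $c+x(c+m)$ at $x=0,1,\alpha,\alpha^2$. Since $\sum_{x\in\mathbb F_4}x^j=0$ for $j=0,1,2$, we have
$$
q(a)+q(b)+q(c)+q(m)=0 .
$$
Hence $\sigma(m)=\sigma(a)\sigma(b)\sigma(c)$.

Now let $c=c_0+t$ and $m=m_0+w$, with $w\in U$. Set $t_1=\alpha^2t+w$ and $t_2=\alpha t+w$. Then $(\sigma A)(a)=u(t_1)$ and $(\sigma B)(b)=v(t_2)$. As $w$ runs over $U$, the pair $(t_1,t_2)$ runs once over all pairs in $U^2$ with sum $t$. ∎

Identify the additive group of $U$ with $\mathbb F_2^e$, where $e\le2d$, and let $H$ be the Walsh–Hadamard matrix of order $2^e$, with entries $\pm1$. The convolution in (3) equals
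$$
2^{-e}H(Hu\odot Hv), \tag{4}
$$
where $\odot$ is the entrywise product. There are $n^2/2^e$ cosets, so one atom costs exactly $n^2$ products.

## 3 Accuracy bound for sums of convolutions

**Definition 4.** A *decomposition* is an identity $\mathbf 1_X=\sum_{\nu=1}^r\theta_\nu h_\nu$, where each $h_\nu$ is an atom with support $\Phi_\nu$ and each $|\theta_\nu|$ is an integer power of $2$. Its *size* is $r$. Its *mass* $\lambda$ and *overlap* $\mu$ are
$$
\lambda=\frac1n\sum_\nu|\theta_\nu|\,|\Phi_\nu|^{1/2},\qquad
\mu=\max_{m\in V}\sum_\nu|\theta_\nu|\,\mathbf 1_{\Phi_\nu}(m).
$$

For example, writing $X$ as the union of its points gives the conventional algorithm, with $r=n$ and $\lambda=\mu=1$.

By Lemma 1, every decomposition gives a matrix multiplication algorithm:

1. For each atom and each coset, compute $H(Hu\odot Hv)$, applying $H$ by its $e$ butterfly stages.
2. Multiply the entry for output $c$ by $\theta_\nu2^{-e}\sigma(c)$.
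3. For each output, add the $r$ contributions along a balanced binary tree.

We use the standard model [14]. The result of each operation is multiplied by some $1+\delta$ with $|\delta|\le\varepsilon$, sign changes are exact, and there is no underflow or overflow.

**Theorem 5.** For $n=2^d\ge2$, this algorithm uses $rn^2$ products and $O(rn^2\log n)$ operations. Its formula satisfies
$$
\gamma_{2,1}=\lambda n^3,\qquad
\gamma_{2,1,\infty}=\sum_\nu|\theta_\nu||\Phi_\nu|\le\min(\lambda,\mu)\,n^2 .
$$
With $D=6d+2+\lceil\log_2r\rceil$, its computed output satisfies
$$
\|\widehat C-AB\|_\infty\le\mu\bigl((1+\varepsilon)^D-1\bigr)\|A\|_F\|B\|_F. \tag{5}
$$
In particular, (1) holds with $\kappa=\mu D$.

*Proof.* The operation counts follow from (4).

Consider a product belonging to atom $\nu$. Its matrices $L_i$ and $R_i$ each have $|\Phi_\nu|$ nonzero entries, all equal to $\pm1$. Its matrix $P_i$ has $|\Phi_\nu|$ nonzero entries, all equal to $\pm\theta_\nu/|\Phi_\nu|$. The $n^2$ products of the atom therefore contribute $n^2|\theta_\nu||\Phi_\nu|^{1/2}$ to $\gamma_{2,1}$. Each output uses $|\Phi_\nu|$ of these products, which gives the expression for $\gamma_{2,1,\infty}$. That expression is at most $\lambda n^2$ because $|\Phi_\nu|^{1/2}\le n$. It is at most $\mu n^2$ because it equals $\sum_{m}\sum_\nu|\theta_\nu|\mathbf 1_{\Phi_\nu}(m)$.

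For the error, put $\rho_j=(1+\varepsilon)^j-1$ and first consider one convolution. Each butterfly stage is $\sqrt2$ times an orthogonal matrix. Rounding multiplies it on the left by $I+\Delta$, with $\Delta$ diagonal and $\|\Delta\|_2\le\varepsilon$. Expanding the product of the $e$ stages, as in the analysis of the FFT [14], gives
$$
\|\widehat{Hu}-Hu\|_2\le\rho_e2^{e/2}\|u\|_2,
$$
and likewise for $v$. Let $p=Hu\odot Hv$, and let $\widehat p$ be its computed value. By Cauchy–Schwarz, allowing one more rounding for the products,
$$
\|p\|_1\le2^e\|u\|_2\|v\|_2,\qquad
\|\widehat p-p\|_1\le\rho_{2e+1}2^e\|u\|_2\|v\|_2. \tag{6}
$$

Fix an output $c$, and let $u_\nu,v_\nu$ be the vectors of atom $\nu$ for the coset containing $c$. Each entry of the corresponding $\widehat p$ reaches this output along exactly one path. The path has coefficient $\pm\theta_\nu2^{-e}$ and contains at most $e+1+\lceil\log_2r\rceil$ roundings. Since $3e+2+\lceil\log_2r\rceil\le D$, it follows from (6) that the error at $c$ is at most
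$$
\rho_D\sum_\nu|\theta_\nu|\,\|u_\nu\|_2\|v_\nu\|_2. \tag{7}
$$
Up to signs, the entries of $u_\nu$ are the numbers $A(\alpha c+\alpha^2m)$ with $m\in\Phi_\nu$. Therefore
$$
\sum_\nu|\theta_\nu|\,\|u_\nu\|_2^2
=\sum_{m\in V}A(\alpha c+\alpha^2m)^2\sum_\nu|\theta_\nu|\mathbf 1_{\Phi_\nu}(m)
\le\mu\|A\|_F^2 .
$$
The same holds for $v_\nu$ and $B$. Applying Cauchy–Schwarz to (7) proves (5). ∎

It remains to find decompositions of small size, with mass close to $1$ and bounded overlap.

## 4 Growth factor along linear codes

### 4.1 Fourteen lines

We use the three-bit version of Daemen's map $\chi$ [7]:
$$
\chi_i(s)=s_i+s_{i+2}+s_{i+1}s_{i+2},\qquad i\in\mathbb Z/3\mathbb Z .
$$
It is a permutation of $\mathbb F_2^3$: it fixes $000$ and $111$, and exchanges $100\leftrightarrow110$, $010\leftrightarrow011$ and $001\leftrightarrow101$. Evaluating the same polynomials over $\mathbb F_4$, define
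$$
\varphi:\mathbb F_4^3\to\mathbb F_2^3,\qquad \varphi_i(m)=\operatorname{Tr}\chi_i(m).
$$

**Lemma 6.** The fiber $\varphi^{-1}(0)$ is $\mathbb F_2^3$. Each of the seven other fibers is the disjoint union of two affine $\mathbb F_4$-lines.

*Proof.* For $m=[s,s']$, we have $\operatorname{Tr}m_i=s_i+s_i'$ and $\operatorname{Tr}(m_im_j)=s_is_j+s_i's_j'$. Thus
$$
\varphi([s,s'])=\chi(s)+\chi(s').
$$
As $\chi$ is a permutation, this proves the first statement.

Let $g\ne0$. Its fiber consists of the eight points $[s,\pi(s)]$, where $\pi(s)=\chi^{-1}(\chi(s)+g)$. The map $\pi$ is an involution without fixed points, so it divides $\mathbb F_2^3$ into four pairs.

These pairs have distinct differences. Indeed, for $a\ne0$ the map $s\mapsto\chi(s+a)+\chi(s)$ is affine. Its linear part is $s\mapsto(a_{i+1}s_{i+2}+a_{i+2}s_{i+1})_i$, whose kernel is $\{0,a\}$. So this map takes the value $g$ on at most one pair $\{s,s+a\}$.

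The four differences are distinct and nonzero, and their sum is $\sum_ss=0$. They therefore form an affine plane $E_1$ that avoids $0$. Its complement $E_0$ is a linear plane, and $\pi$ exchanges $E_0$ and $E_1$. Every bijection between planes over $\mathbb F_2$ is affine, so
$$
\pi(s)=\pi(0)+\Omega s\qquad(s\in E_0)
$$
for some $\Omega\in GL(E_0)$. Since the differences $s+\pi(s)$ are distinct, $\Omega+I$ is also invertible. The characteristic polynomial of $\Omega$ thus has no root in $\mathbb F_2$, and $\Omega^2=\Omega+I$.

Let $U=\{[s,\Omega s]:s\in E_0\}$, an additive group with four elements. From $\alpha[s,s']=[s',s+s']$ we get $\alpha[s,\Omega s]=[\Omega s,\Omega^2s]\in U$. Hence $U$ is an $\mathbb F_4$-line, and the four points of the fiber with $s\in E_0$ form the affine line $[0,\pi(0)]+U$. The other four points are its image under the conjugation $[s,s']\mapsto[s',s]$, and so also form an affine line. ∎

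The lines are listed in Appendix A.

### 4.2 Discarding atoms with a code

From now on $n=8^N$, and vectors are divided into $N$ blocks of three coordinates. We call $N$ the *order* of a decomposition. In order $0$ we use the single atom on a one-point space, for which $r=\lambda=\mu=1$.

Apply $\varphi$ to each block, obtaining a map $\varphi:V\to G$, where $G=(\mathbb F_2^3)^N$. For $g\in G$, let $w(g)$ be the number of nonzero blocks. For $v\in G$, let $G(v)$ be the set of those $g$ whose nonzero blocks agree with the corresponding blocks of $v$. This is an $\mathbb F_2$-subspace of $G$.

**Lemma 7.** Let $N\ge1$, and suppose that decompositions with parameters $(r_j,\lambda_j,\mu_j)$ are given for all orders $j<N$. Let $\psi:G\to\mathbb F_2^b$ be linear, and put $M=2^b$ and $\mathcal C=\ker\psi$. Then there is a decomposition of order $N$ with
$$
r=M+\sum_{g\in\mathcal C\setminus0}2^{w(g)}r_{N-w(g)},\qquad
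\lambda=1+\sum_{g\in\mathcal C\setminus0}2^{-w(g)}\lambda_{N-w(g)},
$$
$$
\mu\le1+\Bigl(\max_v|\mathcal C\cap G(v)|-1\Bigr)\max_{j<N}\mu_j .
$$
Its first $M$ atoms have support $V$ and coefficient $1/M$.

*Proof.* By orthogonality of characters and Lemma 6,
$$
\mathbf 1_X=\frac1M\sum_{\xi\in\mathbb F_2^b}(-1)^{\xi\cdot\psi(\varphi)}
-\sum_{g\in\mathcal C\setminus0}\mathbf 1_{\varphi^{-1}(g)}. \tag{8}
$$
Each exponent $\xi\cdot\psi(\varphi)$ is the trace of a polynomial of degree at most $2$. The first sum thus consists of $M$ atoms with support $V$. It contributes $1$ to the mass, and $1$ to the overlap at each point.

Fix $g\in\mathcal C\setminus0$ and put $w=w(g)$. After reordering the blocks, Lemma 6 gives
$$
\varphi^{-1}(g)=(\mathbb F_2^3)^{N-w}\times(\Lambda_1\sqcup\dots\sqcup\Lambda_{2^w}),
$$
where each $\Lambda_i$ is a product of $w$ lines and has $4^w$ points. Substitute the given decomposition of order $N-w$ for the indicator of the first factor. This produces $2^wr_{N-w}$ atoms, whose contribution to the mass is
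$$
8^{-N}\cdot2^w\cdot(4^w)^{1/2}\cdot8^{N-w}\lambda_{N-w}=2^{-w}\lambda_{N-w}.
$$
Since the $\Lambda_i$ are disjoint, these atoms contribute at most $\mu_{N-w}$ to the overlap at a point $m$. They contribute nothing there unless $g\in G(\varphi(m))$. Summing over $g$ proves the lemma. ∎

Each nonzero block of a codeword halves the mass of its correction. As a result, $M$ can be much smaller than $n$ while the total correction remains small.

**Lemma 8.** Suppose that, for constants $K,y,z\ge1$, there are decompositions of every order $j$ with
$$
r_j\le Ky^j,\qquad\lambda_j\le Kz^j,\qquad\mu_j\le K. \tag{9}
$$
For every $N\ge1$ and every power of two $M\ge2\cdot4^N$, the map $\psi$ in Lemma 7 can be chosen so that
$$
r\le M+\frac{3K(y+14)^N}{M},\qquad
\lambda\le1+\frac{3K(z+7/2)^N}{M},\qquad
\mu\le1+3K .
$$

*Proof.* Choose $\psi$ uniformly among all linear maps. Any $t$ linearly independent vectors lie in $\mathcal C$ with probability $M^{-t}$. Each block has seven nonzero values, so
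$$
\mathbb E\sum_{g\in\mathcal C\setminus0}2^{w(g)}y^{N-w(g)}\le\frac{(y+14)^N}{M},\qquad
\mathbb E\sum_{g\in\mathcal C\setminus0}2^{-w(g)}z^{N-w(g)}\le\frac{(z+7/2)^N}{M}.
$$
By Markov's inequality, each sum exceeds three times its bound with probability at most $1/3$.

Next, count the triples $(g_1,g_2,g_3)$ contained in a common $G(v)$. In each block, either all three vanish, or a nonempty subset of them takes a common nonzero value and the others vanish. There are therefore $(1+7\cdot7)^N=50^N$ such triples. The probability that some linearly independent one lies in $\mathcal C$ is at most $50^N/M^3\le1/8$. If none does, every $\mathcal C\cap G(v)$ has dimension at most $2$, and so has at most three nonzero elements.

All three requirements hold together with probability at least $1-\frac23-\frac18=\frac5{24}$. Lemma 7 then gives the stated bounds. ∎

Randomness serves only to select the formula. The requirements can be checked by evaluating two sums of at most $n$ terms and $n$ ranks of $b\times N$ binary matrices. Once $\psi$ is fixed, the algorithm is deterministic and its bounds hold for all inputs.

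## 5 Upper and lower bounds

**Theorem 9.** Let $\tau=\log_8288<2.7234$. For every $n\ge2$ and $\eta\in(0,1]$, there is a bilinear algorithm for the $n\times n$ matrix product, with coefficients in $\mathbb Z[1/2]$, such that:

1. it uses $O(n^\tau/\eta)$ products and $O(n^\tau\log(n)/\eta)$ operations;
2. $\gamma_{2,1}\le(1+\eta)n^3$ and $\gamma_{2,1,\infty}\le(1+\eta)n^2$;
3. for some $D=O(\log(n/\eta))$ and all inputs,
$$
\|\widehat C-AB\|_\infty\le19\bigl((1+\varepsilon)^D-1\bigr)\|A\|_F\|B\|_F .
$$

The implied constants are absolute. If $n$ is a power of $8$, there are at most $37n^\tau/\eta$ products.

*Proof.* First let $n=8^N$. We apply Lemma 8 twice.

The conventional decompositions satisfy (9) with $(K,y,z)=(1,8,1)$. Choose the power of two $M$ in $[2\cdot5^N,4\cdot5^N)$. This gives
$$
r\le4\cdot5^N+\tfrac32(22/5)^N\le6\cdot5^N,\qquad
\lambda\le1+\tfrac32(9/10)^N\le3,\qquad\mu\le4 .
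$$
Thus (9) also holds with $(K,y,z)=(6,5,1)$.

Apply the lemma to this new family, with
$$
\frac{18}{\eta}\Bigl(\frac92\Bigr)^N\le M<\frac{36}{\eta}\Bigl(\frac92\Bigr)^N .
$$
Since $38/9<9/2$, we obtain
$$
r\le\frac{36}{\eta}\Bigl(\frac92\Bigr)^N+\eta\Bigl(\frac{38}{9}\Bigr)^N\le\frac{37}{\eta}\Bigl(\frac92\Bigr)^N,
\qquad\lambda\le1+\eta,\qquad\mu\le19 .
$$
As $(9/2)^Nn^2=288^N=n^\tau$, all the claims follow from Theorem 5.

For general $n$, pad the matrices with zeros to size $n'=8^N$, where $n\le n'<8n$. Use the construction with $\eta/512$ in place of $\eta$. Padding does not change Frobenius norms, so statements 1 and 3 follow.

For statement 2, delete the padded positions from every $L_i,R_i,P_i$. Each of the $Mn'^2$ products from the first $M$ atoms then has $\|L_i\|_F=\|R_i\|_F=n$, and all entries of its $P_i$ are $\pm1/(Mn'^2)$. These products contribute exactly $n^3$ to $\gamma_{2,1}$ and $n^2$ to $\gamma_{2,1,\infty}$. By the proof of Theorem 5, the remaining atoms contribute at most $(\lambda-1)n'^3\le\eta n^3$ and $(\lambda-1)n'^2\le\eta n^2$, respectively. ∎

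Taking $\eta=1/\log_2n$ gives the corresponding row of Table 1. Its last column follows from $\|A\|_F\le n\|A\|_\infty$.

The error bound (5) depends on the overlap and not on the mass. Allowing the mass to grow slightly therefore gives a smaller cost exponent.

**Theorem 10.** Let $x=(1+\sqrt{57})/2$ and $\tau_1=2+\log_8x<2.6987$. For every fixed $\tau'>\tau_1$, there are bilinear algorithms for the $n\times n$ product that use $O(n^{\tau'})$ operations and satisfy
$$
\kappa=O(\log n),\qquad\gamma_{2,1,\infty}=O(n^2),\qquad
\gamma_{2,1}=O(n^{\tau_1+1/3})=O(n^{3.032}).
$$

*Proof.* We have $x>4$ and $x^2=x+14$. Put $z=x/4>1$, so that $z+7/2=xz$. Define $y_0=8$ and $y_{t+1}=\sqrt{y_t+14}$. This sequence decreases to $x$.

We claim that for every $t$, (9) holds with $y=y_t$, with this $z$, and with some constant $K_t$. The conventional decompositions give the case $t=0$. Given the case $t$, apply Lemma 8 with $M\in[2y_{t+1}^N,4y_{t+1}^N)$, which is allowed because $y_{t+1}>4$. It gives
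$$
r\le\bigl(4+\tfrac32K_t\bigr)y_{t+1}^N,\qquad
\lambda\le1+\tfrac32K_t\Bigl(\frac{xz}{y_{t+1}}\Bigr)^N\le\bigl(1+\tfrac32K_t\bigr)z^N,\qquad
\mu\le1+3K_t .
$$
This proves the claim.

Fix $t$ with $2+\log_8y_t<\tau'$ and apply Theorem 5, noting that $3+\log_8z=\tau_1+1/3$. Padding to a power of $8$ changes only the constants. ∎

We compare these results with two simple lower bounds. The first is due to Derksen [10], who determined the nuclear norm of the matrix multiplication tensor.

**Proposition 11.** Every formula for the $n\times n$ product has $\gamma_{2,1}\ge n^3$. If an algorithm evaluating this formula satisfies (1) for all real inputs and all rounding errors allowed by the standard model, then
$$
\kappa\ge\max\Bigl(1,\ \frac{2}{\pi}\,\frac{\gamma_{2,1,\infty}}{n^2}\Bigr).
$$

*Proof.* Evaluate entry $(i,k)$ of the formula on the matrix units $A=E_{ij}$ and $B=E_{jk}$, and sum over $i,j,k$. This gives
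$$
n^3=\sum_\nu\langle L_\nu R_\nu,P_\nu\rangle\le\gamma_{2,1}.
$$

For the second statement, fix an output $c$. Let all linear operations be exact, and give each product a relative error $\pm\varepsilon$, with signs chosen so that the errors add up at $c$. Then (1) implies
$$
\sum_\nu|\langle L_\nu,A\rangle|\,|\langle R_\nu,B\rangle|\,|P_\nu(c)|\le\kappa\|A\|_F\|B\|_F .
$$
Taking $A=B=E_{11}$ and $c=(1,1)$ gives $\kappa\ge1$. For the other bound, average over independent standard Gaussian matrices $A$ and $B$, using $\mathbb E|\langle L,A\rangle|=\sqrt{2/\pi}\,\|L\|_F$ and $\mathbb E\|A\|_F\le n$. ∎

In Theorem 9, $\gamma_{2,1}$ is thus optimal up to the factor $1+\eta$, and $\kappa$ is optimal up to a logarithmic factor. For the recursive algorithm of [11], the same proposition gives $\kappa=\Omega(n^{0.57})$. No sharper analysis of that algorithm in the standard model could therefore give a logarithmic bound.

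## 6 Algorithms of moderate size

Repetition codes give formulas that need no search. Let $E$ be a subspace of $\mathbb F_2^3$, and let $\psi$ be a surjective linear map with kernel $\{(g,\dots,g):g\in E\}$. Every nonzero codeword has $N$ nonzero blocks, so the correction atoms in (8) have disjoint supports. Lemma 7 gives
$$
r=\frac{8^N}{|E|}+(|E|-1)2^N,\qquad\lambda=1+\frac{|E|-1}{2^N},
$$
and the disjointness gives $\mu\le2$.

| $n$ | $\dim E$ | Products$/n^2$, here | Products$/n^2$, [11] | $\gamma_{2,1}/n^3$, here | $\gamma_{2,1}/n^3$, [11] |
|---|---|---|---|---|---|
| 64 | 2 | 28 | 28.7 | 1.75 | 11.8 |
| 512 | 3 | 120 | 153.9 | 1.875 | 40.4 |
| 4096 | 3 | 624 | 825.0 | 1.4375 | 138.6 |

*Table 2. Repetition-code formulas and the fully recursive formula of [11].*

For $n=64$, the formula already has $114\,688$ products, against $7^6=117\,649$, and its growth factor is more than six times smaller. However, the transforms use up to $6\log_2n$ additions per product. At these sizes, the formulas save operations only when applied to matrices of large blocks.

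## 7 Conclusion and future work

The growth factor $\gamma_{2,1}$ of the conventional algorithm can be approached with $O(n^{2.724})$ operations. A logarithmic constant in the error bound (1) can be obtained with $O(n^{2.699})$ operations.

These error bounds are normwise. The conventional algorithm also has a componentwise bound, and with pairwise summation its bound for inputs in max-norm is smaller than ours by a factor of order $n$. We have not implemented the new algorithms.

The exponent $\log_8288$ comes from the partition in Lemma 6, through $288=8^2(1+7/2)$. It is natural to look for quadratic permutations of more bits whose fibers split into larger affine subspaces. We do not know whether a growth factor $n^{3+o(1)}$ is possible at every cost exponent above the exponent of matrix multiplication.

## A Supplementary material

The following table allows Lemma 6 to be checked by substitution. For each listed $g$, the fiber $\varphi^{-1}(g)$ consists of the given line and its image under $\alpha\leftrightarrow\alpha^2$. The other four nonzero fibers are obtained by cyclic shifts of the coordinates.

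| $g$ | Line in $\varphi^{-1}(g)$ |
|---|---|
| $100$ | $(\alpha^2,\alpha^2,0)+\mathbb F_4\,(0,1,\alpha)$ |
| $110$ | $(\alpha^2,0,0)+\mathbb F_4\,(1,1,\alpha^2)$ |
| $111$ | $(\alpha^2,\alpha^2,\alpha^2)+\mathbb F_4\,(1,\alpha,\alpha^2)$ |
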